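# On the stability of the quasi-Hessian test for pseudoconvexity

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Much of optimization theory uses only two consequences of convexity: lower level sets are convex, and stationary points are global minimum points. Mangasarian's pseudoconvex functions [13] retain both. It is therefore useful to recognize these functions from their derivatives, and to know what remains true when a function only nearly passes such a test.

In what follows $n\ge 2$, the set $C\subset\mathbb R^n$ is nonempty, open and convex, and $f:C\to\mathbb R$ is continuously differentiable. We write $B_r(x)$ for an open ball, $|E|$ for Lebesgue measure and $\mathcal H^k$ for Hausdorff measure.

**Definition 1.1.** The function $f$ is *quasiconvex* if its lower level sets are convex. It is *pseudoconvex* if
$$(PCX)\qquad x,y\in C,\ f(x)<f(y)\ \text{ implies }\ \nabla f(y)^\top(x-y)<0 .$$
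It is *strictly pseudoconvex* if the same conclusion holds whenever $x\ne y$ and $f(x)\le f(y)$.

Komlósi [11, Theorem 7.2] proved that a function of class $C^2$ is pseudoconvex if and only if

- (i) every stationary point is a local minimum point, and
- (ii) at every other point the quasi-Hessian is positive semidefinite.

Condition (ii) means that the Hessian is positive semidefinite on the orthogonal complement of the gradient. In that form the test goes back to Crouzeix [3] and Crouzeix and Ferland [4].

Later work lowered the smoothness assumption. Luc [12] and Khanh and Phat [10] treated functions with Lipschitz gradient, and Nadi and Zafarani [14] used second order regular subdifferentials. Ginchev and Ivanov [7] and Barron, Goebel and Jensen [1] reached semicontinuous functions, by Dini derivatives and by viscosity methods respectively. These criteria impose a sign condition at every point, and their conclusions are qualitative.

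Our purpose is to turn Komlósi's theorem into a sharp inequality. We measure the failure of (ii) by a *defect* $\mathcal K_p(f)$, $1\le p\le\infty$, defined for every $f$ of class $C^1$. For $C^2$ functions it is the $L^p$ norm, over the nonstationary points, of the negative part of the least principal curvature of the level surfaces. The results are as follows.

- Suppose that (i) holds and that $\nabla f$ is bounded and Hölder continuous of order $\alpha\in[0,1]$, both with constant $L$. On each compact convex $F\subset C$, the uniform distance from $f$ to the pseudoconvex functions is at most
$$A\,L\,\mathcal K_p(f)^{\beta},\qquad \beta=\frac{1+\alpha}{1+\alpha+(n-1)/p},\tag{1.1}$$
where $A$ depends only on $n$, $C$ and $F$. Condition (i) may even fail on an $\mathcal H^{n-1}$-null set (Theorem 7.1).
- The exponent $\beta$ is the best possible for all $n\ge2$, $\alpha$ and $p$. For $p=1$ it equals $1/n$ for bounded gradients and $2/(n+1)$ for Lipschitz gradients. Further smoothness does not improve the latter value (Proposition 6.1).
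- A function of class $C^1$ is pseudoconvex if and only if (i) holds and $\mathcal K_1(f)=0$ (Theorem 7.2). In particular, in the class $C^1\cap W^{2,1}_{\rm loc}$ it is enough to check (ii) almost everywhere.

We know of no earlier estimate of the form (1.1). It is obtained by bounding, from above and from below, the measure of the set of segments on which $f$ has an interior maximum.

## 2. The deviation from pseudoconvexity

We begin with a first order criterion, whose short proof is included for completeness.

**Proposition 2.1** (Crouzeix and Ferland [4]). *The function $f$ is pseudoconvex if and only if it is quasiconvex and satisfies (i).*

**Proof.** Let $f$ be pseudoconvex. Then (i) is clear. If $f$ were not quasiconvex, it would attain its maximum over some segment $[x,y]$ at an interior point $z$ with $f(z)>f(x)$. Then $\nabla f(z)^\top(x-z)=0$, contrary to (PCX).

Conversely, let $f$ be quasiconvex, let (i) hold, and let $f(x)<f(y)$. For all $x'$ near $x$, quasiconvexity gives $\nabla f(y)^\top(x'-y)\le0$. This proves (PCX) if $\nabla f(y)\ne0$.

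Suppose that $\nabla f(y)=0$, and let $b$ be the first point of $[x,y]$ with $f(b)=f(y)$. It is not a local minimum point, so $b\ne y$. Since $x$ is an interior point of the convex set $\{f\le f(y)\}$, so is $b$. Thus $b$ is a local maximum point, hence stationary, and this contradicts (i). ■

**Definition 2.2.** For $x,y\in C$ put
$$M(x,y)=\max_{[x,y]}f,\qquad \delta(x,y)=M(x,y)-\max\{f(x),f(y)\}.$$
For a nonempty compact convex set $F\subset C$ put
$$\delta_F=\max_{x,y\in F}\delta(x,y),\qquad d(f,F)=\inf_g\ \max_F|f-g|,$$
where $g$ runs over the continuously differentiable pseudoconvex functions on $\mathbb R^n$.

These two measures of deviation are equivalent.

**Proposition 2.3.** *One has $\delta_F/2\le d(f,F)\le n\,\delta_F$.*

**Proof.** The first inequality holds because each competitor $g$ is quasiconvex.

For the second, fix $\tau>0$. Put $t_j=\min_Ff+j\tau$ for $0\le j\le m$, where $t_m\ge\max_Ff$. Let $F_j$ be the convex hull of $\{x\in F:f(x)\le t_j\}$. By Carathéodory's theorem, every point of $F_j$ is a convex combination of $n+1$ points at which $f\le t_j$. Applying the definition of $\delta_F$ at most $n$ times, we get $f\le t_j+n\delta_F$ on $F_j$.

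Choose $\eta>0$ such that $|f(x)-f(y)|\le\tau$ for $x,y\in F$ with $\|x-y\|\le\eta$. Consider the convex $C^1$ function
$$\psi(x)=\sum_{j=0}^m\lambda_j\operatorname{dist}(x,F_j)^2,\qquad\lambda_j>0 .$$
On $F_j$ only the terms with index less than $j$ can be nonzero. Hence we can choose $a_0=0,\lambda_0,a_1,\lambda_1,\dots$ successively so that the $a_j$ increase strictly, $\psi\le a_j$ on $F_j$, and $\lambda_j\eta^2>a_j$.

Take $\phi\in C^1(\mathbb R)$ with $\phi'>0$ and $\phi(a_j)=t_j$. The function $g=\phi\circ\psi$ is pseudoconvex, and for $x\in F$,
$$f(x)\le t_j\ \Rightarrow\ g(x)\le t_j\ \Rightarrow\ \operatorname{dist}(x,F_j)<\eta\ \Rightarrow\ f(x)\le t_j+n\delta_F+\tau .$$
Both $f$ and $g$ map $F$ into $[t_0,t_m]$. It follows that $g\le f+\tau$ and $f\le g+n\delta_F+2\tau$ on $F$. Now let $\tau\to0$. ■

**Remark 2.4.** Both ideas in this proof are known. For approximately quasiconvex functions see Nikodem [15]. For approximation by increasing transforms of convex functions see Kannai [9].

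## 3. The quasi-Hessian defect

**Definition 3.1.** Let $g$ be of class $C^2$ around $a$, with $\nabla g(a)\ne0$. Put
$$\kappa_g(a)=\frac{\max\{-\xi^\top\nabla^2g(a)\xi\ :\ \|\xi\|\le1,\ \nabla g(a)^\top\xi=0\}}{\|\nabla g(a)\|}.$$
For $g\in C^1\cap W^{2,1}_{\rm loc}$ the same formula, with the weak Hessian, defines $\kappa_g$ at almost every nonstationary point.

If the columns of $B$ form an orthonormal basis of $\nabla g(a)^\perp$, then $B^\top\nabla^2g(a)B$ is a quasi-Hessian of $g$ at $a$ [11, Proposition 4.3]. The number $\kappa_g(a)$ is the negative part of its least eigenvalue, divided by $\|\nabla g(a)\|$. Thus (ii) says exactly that $\kappa_f=0$.

To handle functions without second derivatives, fix a smooth radial kernel $\rho\ge0$ with support in $B_1(0)$ and integral one. Put $\rho_\varepsilon(x)=\varepsilon^{-n}\rho(x/\varepsilon)$ and $f_\varepsilon=f*\rho_\varepsilon$. Let
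$$R=\{x\in C:\nabla f(x)\ne0\}.$$
On any compact $K\subset R$ the function $\kappa_{f_\varepsilon}$ is defined for all small $\varepsilon$.

**Definition 3.2.** For $1\le p\le\infty$, the *quasi-Hessian defect* of $f$ is
$$\mathcal K_p(f)=\sup_{K\subset R\ \text{compact}}\ \liminf_{\varepsilon\to0}\ \|\kappa_{f_\varepsilon}\|_{L^p(K)}\in[0,\infty].$$

All our results hold for every choice of $\rho$. In the following cases the mollification can be dispensed with.

**Proposition 3.3.** *If $f\in C^2(R)$, or if $p<\infty$ and $f\in W^{2,p}_{\rm loc}(R)$, then $\mathcal K_p(f)=\|\kappa_f\|_{L^p(R)}$.*

**Proof.** Let $P_g$ be the orthogonal projection onto $\nabla g^\perp$. Then $\kappa_g$ is the negative part of the least eigenvalue of $P_g\nabla^2g\,P_g/\|\nabla g\|$, which is a Lipschitz function of this matrix. On a compact $K\subset R$ we have $\nabla f_\varepsilon\to\nabla f$ uniformly and $\nabla^2f_\varepsilon\to\nabla^2f$ in $L^p$. Hence $\kappa_{f_\varepsilon}\to\kappa_f$ in $L^p(K)$. Taking the supremum over $K$ gives the claim. ■

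**Remark 3.4.** For general $C^1$ functions the pointwise Hessian is no substitute for Definition 3.2. Let $c$ be the Cantor function and let $f(x)=x_n-\int_0^{x_1}c(s)\,ds$ on $(0,1)^n$. This function has no stationary points, and its Hessian vanishes on an open set of full measure. Yet it is not quasiconvex.

## 4. Segments with an interior maximum

In this section we use the following weakening of (i):

(S) *The set $Z$ of stationary points of $f$ that are not local minimum points satisfies $\mathcal H^{n-1}(Z)=0$.*

Fix $x_0,y_0\in C$ and $r>0$ such that the tube
$$T=\{z:\operatorname{dist}(z,[x_0,y_0])\le r\}$$
lies in $C$. Put
$$\ell=\|x_0-y_0\|+2r,\qquad\Omega=B_r(x_0)\times B_r(y_0),\qquad E=\{(x,y)\in\Omega:\delta(x,y)>0\}.$$
The symbol $c_n$ denotes positive constants depending only on $n$. Note that $|T|\le c_n\ell r^{n-1}$.

A segment with a marked point can be described by $(x,y,s)$ or by $(z,q,s)$, where
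$$z=(1-s)x+sy,\quad q=y-x;\qquad x=z-sq,\quad y=z+(1-s)q.\tag{4.1}$$

**Lemma 4.1.** *Let $g$ be of class $C^2$ around a compact set $K\subset T$, with $\nabla g\ne0$ on $K$. Let $E(g,K)$ be the set of $(x,y)\in\Omega$ for which some $s\in(0,1)$ satisfies*
$$z\in K,\qquad\nabla g(z)^\top q=0,\qquad q^\top\nabla^2g(z)q\le0.\tag{4.2}$$
*Then*
$$|E(g,K)|\le c_n\,\ell\,r^n\int_K\kappa_g(z)\,dz .$$

**Proof.** Put $G=\nabla g(z)^\top q$ and $q=(q',q_n)$, and work first in the region $\partial_ng(z)\ne0$. The maps
$$(z,q,s)\mapsto(x,y,s),\qquad(x,y,s)\mapsto(x,y,G),\qquad(z,q,s)\mapsto(z,q',s,G)$$
have Jacobians of absolute value $1$, $|q^\top\nabla^2g(z)q|$ and $|\partial_ng(z)|$ respectively. The third map is invertible. Hence the $C^1$ map $(z,q',s,G)\mapsto(x,y,G)$ has Jacobian of absolute value
$$|q^\top\nabla^2g(z)q|\,/\,|\partial_ng(z)|.$$
This map preserves $G$, so its restriction $(z,q',s)\mapsto(x,y)$ to $G=0$ has the same Jacobian. Moreover, on the hyperplane $\nabla g(z)^\perp$,
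$$d\mathcal H^{n-1}(q)=\frac{\|\nabla g(z)\|}{|\partial_ng(z)|}\,dq' .$$

The same computation applies with any index in place of $n$. Split $K$ into $n$ Borel sets, on the $i$-th of which $\partial_ig\neq0$, and apply the area formula [6, Chapter 3] to each. This gives
$$|E(g,K)|\le\int_K\int_0^1\int_{\nabla g(z)^\perp}\chi(z,q,s)\,\frac{|q^\top\nabla^2g(z)q|}{\|\nabla g(z)\|}\,d\mathcal H^{n-1}(q)\,ds\,dz,\tag{4.3}$$
where $\chi$ is the indicator of the triples that satisfy (4.2) and have $(x,y)\in\Omega$.

Suppose that $\chi(z,q,s)=1$. Then $\|q\|\le\ell$, so the fraction in (4.3) is at most $\ell^2\kappa_g(z)$. Also $q\in B_{2r}(y_0-x_0)$, and this ball meets any hyperplane in a set of $\mathcal H^{n-1}$-measure at most $c_nr^{n-1}$. Finally, $z$ lies within distance $r$ of $(1-s)x_0+sy_0$. For fixed $z$, this confines $s$ to an interval of length at most
$$\frac{2r}{\max\{2r,\|x_0-y_0\|\}}\le\frac{4r}{\ell}.$$
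Inserting these three bounds in (4.3) proves the lemma. ■

**Remark 4.2.** Inequality (4.3) is of Crofton type (cf. [16]). Applying the area formula on a set of contact points is also the idea behind the Alexandrov–Bakelman–Pucci estimate.

We now pass to functions of class $C^1$.

**Proposition 4.3.** *If $f$ satisfies (S), then for $1\le p\le\infty$,*
$$|E|\le c_n\,\ell\,r^n\,|T|^{1-1/p}\,\mathcal K_p(f).$$

**Proof.** The set $Z\times\mathbb R^n\times[0,1]$ is $\mathcal H^{2n}$-null, and the map $(z,q,s)\mapsto(x,y)$ of (4.1) is locally Lipschitz. Therefore $[x,y]$ misses $Z$ for almost every $(x,y)$. The function $M$ is locally Lipschitz, hence differentiable almost everywhere. Consider a pair $(x,y)\in E$ such that $[x,y]$ misses $Z$ and $M$ is differentiable at $(x,y)$.

Let $z=(1-s)x+sy$ be any maximum point of $f$ on $[x,y]$. Then $0<s<1$. The function $M(x',y')-f((1-s)x'+sy')$ is nonnegative and vanishes at $(x,y)$, so
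$$\nabla_xM(x,y)=(1-s)\nabla f(z),\qquad\nabla_yM(x,y)=s\nabla f(z).\tag{4.4}$$
The first maximum point on the segment is not a local minimum point of $f$. Since it is not in $Z$, it is not stationary. Thus $\nabla_xM+\nabla_yM\ne0$, and (4.4) determines $s$. So the maximum point $z$ is unique, and $\nabla f(z)\neq0$.

Let $E_j$ be the set of such pairs with $\|\nabla f(z)\|>1/j$, and put
$$K_j=\{z\in T:\|\nabla f(z)\|\ge1/j\}.$$
For $(x,y)\in E_j$, uniqueness implies that the maximum points of $f_\varepsilon$ on $[x,y]$ converge to $z$ as $\varepsilon\to0$. Hence $(x,y)\in E(f_\varepsilon,K_j)$ for all small $\varepsilon$. Fatou's lemma, Lemma 4.1 and Hölder's inequality give
$$|E_j|\le\liminf_{\varepsilon\to0}|E(f_\varepsilon,K_j)|\le c_n\ell r^n|T|^{1-1/p}\liminf_{\varepsilon\to0}\|\kappa_{f_\varepsilon}\|_{L^p(K_j)} .$$
The last lower limit is at most $\mathcal K_p(f)$, and $|E_j|\to|E|$. ■

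The next estimate goes in the opposite direction: one segment with an interior maximum produces many.

**Proposition 4.4.** *Let $\delta=\delta(x_0,y_0)>0$. Suppose that $\|\nabla f\|\le L$ on $T$ and that*
$$\|\nabla f(x)-\nabla f(y)\|\le\frac{\delta}{4r}\qquad\text{for }x,y\in T,\ \|x-y\|\le r.\tag{4.5}$$
*Then*
$$|E|\ge c_n\,r^{2n-1}\min\{\delta/L,\ r\}.$$

**Proof.** Let $z_0=(1-s)x_0+sy_0$ be a maximum point of $f$ on $[x_0,y_0]$. For $w=(a,b)\in\mathbb R^{2n}$ with $\|w\|<r$, the point $z_w=z_0+(1-s)a+sb$ lies on $[x_0+a,y_0+b]$. Expand $f$ to first order at $x_0$, $y_0$ and $z_0$. By (4.5), each remainder is at most $\delta/4$ in absolute value. Therefore
$$f(z_w)-f(x_0+a)\ge\frac\delta2+l_1^\top w,\qquad f(z_w)-f(y_0+b)\ge\frac\delta2+l_2^\top w,$$
where $l_1,l_2\in\mathbb R^{2n}$ are independent of $w$ and have norm at most $2L$.

Choose a unit vector $e$ with $l_1=\|l_1\|e$, and put $l=l_2-(l_2^\top e)e$. Both right-hand sides are positive on the set
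$$W=\{w:\ \|w\|<r,\ \ |e^\top w|<\delta/(4L),\ \ l^\top w\ge0\}.$$
Thus $(x_0,y_0)+W\subset E$. By the symmetry $w\mapsto-w$, the last condition defining $W$ removes at most half of the measure. Hence $|W|\ge c_nr^{2n-1}\min\{\delta/L,r\}$. ■

## 5. The defect of a quasiconvex function

Mollification preserves convexity, but it does not preserve pseudoconvexity. For example, let $f=x_2/x_1$ on the half-plane $x_1>0$. Then $f_\varepsilon=x_2/k(x_1)$, where $k(x_1)-x_1$ is negative and tends to zero at infinity. So $k$ is not affine, and the sets $\{f_\varepsilon\le1\}$ and $\{f_\varepsilon\le-1\}$ cannot both be convex.

We show that the negative curvature created by mollification nevertheless disappears in the mean. As in [11, Section 3], we describe the level surfaces by an implicit function. The following lemma will be applied to that function.

**Lemma 5.1.** *Let $h(u,t)$ be of class $C^1$ on an open ball $N\subset\mathbb R^{n-1}\times\mathbb R$, and concave in $u$. Then for every compact $K\subset N$,*
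$$\int_K\|\nabla_uh(\cdot+\zeta)-\nabla_uh\|^2=o(\|\zeta\|)\qquad\text{as }\zeta\to0\text{ in }\mathbb R^n .$$

**Proof.** The distribution $\mu=-\Delta_uh$ is nonnegative, hence a Radon measure on $N$. Take $\chi\in C_c^\infty(N)$ with $\chi\ge0$ and $\chi=1$ on $K$. Put $h_\zeta=h(\cdot+\zeta)-h$ and $\mu_\zeta=-\Delta_uh_\zeta$.

For small $\zeta$, the total variations of the measures $\mu_\zeta$ on the support of $\chi$ are bounded. For every $\psi\in C_c(N)$ we have
$$\int\psi\,d\mu_\zeta=\int(\psi(\cdot-\zeta)-\psi)\,d\mu\to0.\tag{5.1}$$
Testing $\mu_\zeta$ with $\chi h_\zeta\in C^1_c(N)$ gives
$$\int\chi\|\nabla_uh_\zeta\|^2=\int\chi h_\zeta\,d\mu_\zeta-\int h_\zeta\,\nabla_u\chi^\top\nabla_uh_\zeta .$$
Uniformly on the support of $\chi$ we have $h_\zeta=\zeta^\top\nabla h+o(\|\zeta\|)$ and $\nabla_uh_\zeta\to0$. So the last integral is $o(\|\zeta\|)$. The first integral on the right equals $\zeta^\top\int\chi\nabla h\,d\mu_\zeta+o(\|\zeta\|)$, which is $o(\|\zeta\|)$ by (5.1). ■

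**Theorem 5.2.** *If $f\in C^1(C)$ is quasiconvex, then $\int_K\kappa_{f_\varepsilon}\to0$ for every compact $K\subset R$. In particular, $\mathcal K_1(f)=0$.*

**Proof.** By a finite covering, it suffices to consider compact subsets of some neighborhood of a given point $a\in R$. Choose orthonormal coordinates $x=(u,v)\in\mathbb R^{n-1}\times\mathbb R$ with $\partial_vf(a)>0$. On a small ball $V_0\subset C$ around $a$, the derivative $\partial_vf$ lies between positive constants, and
$$\Phi(u,v)=(u,f(u,v))$$
is a bi-Lipschitz $C^1$ diffeomorphism onto its image. Let $N\subset\Phi(V_0)$ be an open ball around $\Phi(a)$. Put $V=\Phi^{-1}(N)$ and write $\Phi^{-1}(u,t)=(u,h(u,t))$.

The sets $\{f\le t\}\cap V_0$ are convex and $f$ increases strictly with $v$, so $h$ is concave in $u$ on $N$. On $V$ put
$$w=-\nabla_uf/\partial_vf=(\nabla_uh)\circ\Phi .$$
Let $K\subset V$ be compact, let $x\in K$, and let $\varepsilon$ be small. Below, $A$ denotes constants independent of $x$ and $\varepsilon$.

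Put $\varphi=\rho_\varepsilon(x-\cdot)$ and
$$w_0=-\frac{\nabla_uf_\varepsilon(x)}{\partial_vf_\varepsilon(x)}=\frac{\int w\,\varphi\,\partial_vf}{\int\varphi\,\partial_vf}.\tag{5.2}$$
A vector $\xi$ with $\|\xi\|\le1$ that is orthogonal to $\nabla f_\varepsilon(x)$ has the form $\xi=(\eta,\eta^\top w_0)$ with $\|\eta\|\le1$. Define on $N$
$$\gamma=\eta^\top(\nabla_uh-w_0),\qquad\tilde\varphi=\varphi\circ\Phi^{-1}.$$
At points corresponding under $\Phi$, the chain rule gives
$$\partial_\xi f=-\gamma\,\partial_vf,\qquad\eta^\top\nabla_u\tilde\varphi=\partial_\xi\varphi+\gamma\,\partial_v\varphi .$$
The Jacobian of $\Phi$ is $\partial_vf$, so
$$\xi^\top\nabla^2f_\varepsilon(x)\xi=-\int_V\partial_\xi\varphi\,\partial_\xi f=\int_N\gamma\;\eta^\top\nabla_u\tilde\varphi-\int_N\gamma^2\,(\partial_v\varphi)\circ\Phi^{-1}.\tag{5.3}$$

The first integral on the right is nonnegative, because $\tilde\varphi\ge0$ has compact support and $\gamma$ is nonincreasing in the direction $(\eta,0)$. The absolute value of the second is at most
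$$A\varepsilon^{-n-1}\int_{B_\varepsilon(x)}\|w-w_0\|^2 .$$
By (5.2), $w_0$ is an average of $w$ over $B_\varepsilon(x)$ with density at most $A\varepsilon^{-n}$. Also $\|\nabla f_\varepsilon(x)\|$ is bounded below. Jensen's inequality therefore yields
$$\kappa_{f_\varepsilon}(x)\le A\varepsilon^{-2n-1}\int_{B_\varepsilon(x)}\int_{B_\varepsilon(x)}\|w(x')-w(x'')\|^2\,dx'\,dx''.$$

Let $K^*\subset V$ be a fixed compact neighborhood of $K$. We integrate over $x\in K$ and then change both variables $x',x''$ by $\Phi$. This gives
$$\int_K\kappa_{f_\varepsilon}\le A\varepsilon^{-n-1}\int_{\|\zeta\|\le A\varepsilon}\ \int_{\Phi(K^*)}\|\nabla_uh(\cdot+\zeta)-\nabla_uh\|^2\ d\zeta .$$
By Lemma 5.1 the double integral is $o(\varepsilon^{n+1})$. ■

**Remark 5.3.** The essential point is that the error term in (5.3) is quadratic in the oscillation of the tangent planes. Bounding a mollification error by a power of an increment follows the pattern of the commutator estimate of Constantin, E and Titi [2]. For $L^2$ bounds on the gradient of a difference of convex functions, related to Lemma 5.1, see Delalande and Mérigot [5].

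## 6. Functions with small defect and large deviation

The following examples will show that the exponent in (1.1) cannot be raised.

**Proposition 6.1.** *Let $C=B_1(0)$, let $F$ be the closed ball of radius $1/2$ about $0$, and let $0\le\alpha\le1$. There are functions $f^r\in C^\infty(C)$, $0<r<1$, without stationary points, and positive constants $L,c,A$ independent of $r$, such that on $C$*
$$\|\nabla f^r(x)\|\le L,\qquad\|\nabla f^r(x)-\nabla f^r(y)\|\le L\|x-y\|^\alpha,$$
*and, for all $1\le p\le\infty$,*
$$d(f^r,F)\ge c\,r^{1+\alpha},\qquad\mathcal K_p(f^r)\le A\,r^{1+\alpha+(n-1)/p}.\tag{6.1}$$
*For $\alpha=1$ they can be chosen as polynomials of degree four with coefficients bounded independently of $r$.*

**Proof.** Write $x=(x_1,x')$ and $\xi=(\xi_1,\xi')$ with $x',\xi'\in\mathbb R^{n-1}$.

For $\alpha=1$ put
$$P(x)=(7+x_1^2)\|x'\|^2-r^2x_1^2,\qquad f^r=x_n+P/32 .$$
On $C$ we have $\partial_nf^r\ge1/2$. Completing the square in $\xi'$ gives
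$$\xi^\top\nabla^2P\,\xi=2(\|x'\|^2-r^2)\xi_1^2+8x_1\xi_1\,x'^\top\xi'+2(7+x_1^2)\|\xi'\|^2\ge(\|x'\|^2-2r^2)\,\xi_1^2 .$$

For $\alpha<1$, take a smooth function $\chi$ on $\mathbb R^{n-1}$ with support in the unit ball and $\chi(0)=1$. Put
$$G(s,w)=\tfrac12\sqrt{1+\|w\|^2}-\tau s^2\chi(w),\qquad f^r(x)=x_n+r^{1+\alpha}G(x_1,x'/r).$$
For $|s|\le1$, the first and second derivatives of $G$ are bounded. Fix $\tau>0$ so small that, for these $s$, we have $\|\nabla_wG\|\le3/4$ for all $w$, and $\nabla_w^2G\ge I/8$ for $\|w\|\le1$.

Then $\partial_nf^r\ge1/4$. Moreover $\|\nabla f^r-e_n\|\le Ar^\alpha$ and $\|\nabla^2f^r\|\le Ar^{\alpha-1}$. Consequently
$$\|\nabla f^r(x)-\nabla f^r(y)\|\le A\min\{r^\alpha,\ r^{\alpha-1}\|x-y\|\}\le A\|x-y\|^\alpha .$$
The number $\xi^\top\nabla^2f^r\xi$ is $r^{1+\alpha}$ times the Hessian form of $G$ evaluated at the vector $(\xi_1,\xi'/r)$. It is nonnegative for $\|x'\|>r$. For $\|x'\|\le r$, completing the square shows that it is at least $-Ar^{1+\alpha}\xi_1^2$.

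In both cases $\kappa_{f^r}\le Ar^{1+\alpha}$ on $C$, and $\kappa_{f^r}=0$ for $\|x'\|>2r$. With Proposition 3.3 this gives the second inequality in (6.1). In both cases $f^r(0)-f^r(\pm e_1/2)$ is a fixed positive multiple of $r^{1+\alpha}$, so the first inequality follows from Proposition 2.3. ■

## 7. Stability and characterization of pseudoconvexity via the quasi-Hessian defect

We can now prove the main result.

**Theorem 7.1.** *Let $C\subset\mathbb R^n$ be open and convex, $n\ge2$, $0\le\alpha\le1$ and $1\le p\le\infty$. Let $f\in C^1(C)$ satisfy (i), or merely (S). Suppose that for some $L>0$ and all $x,y\in C$,*
$$\|\nabla f(x)\|\le L,\qquad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\alpha .$$
*Let $F\subset C$ be a nonempty compact convex set of diameter $D$ whose closed $\sigma$-neighborhood lies in $C$, where $0<\sigma\le1/4$. Then*
$$d(f,F)\le c_n\,\sigma^{-n}(1+D)^3\,L\,\mathcal K_p(f)^\beta,\qquad\beta=\frac{1+\alpha}{1+\alpha+(n-1)/p}.\tag{7.1}$$
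*For each $n,\alpha,p$, the statement becomes false if $\beta$ is replaced by a larger exponent, even with a constant depending arbitrarily on $n,\alpha,p,C,F$ and $L$.*

**Proof.** By Proposition 2.3 it suffices to estimate $\delta=\delta(x_0,y_0)$ for $x_0,y_0\in F$. We may assume that $\delta>0$. Since $\delta\le LD$, the number
$$t=\frac{\delta}{L(1+D)}$$
lies in $(0,1)$. We apply Section 4 with
$$r=\sigma\,t^{1/(1+\alpha)} .$$
Then $T\subset C$ and $\ell\le1+D$. Also $4r^{1+\alpha}\le t\le\delta/L$, so (4.5) holds.

Propositions 4.4 and 4.3 give
$$r^{2n-1}\min\{\delta/L,r\}\le c_n\,\ell\,r^n(\ell r^{n-1})^{1-1/p}\,\mathcal K_p(f),$$
and therefore
$$r^{(n-1)/p}\min\{\delta/L,r\}\le c_n(1+D)^2\,\mathcal K_p(f).$$
Since $\min\{\delta/L,r\}\ge\sigma t$, the left-hand side is at least $\sigma^nt^{1/\beta}$. We may take $c_n\ge1$, and $\beta\le1$. Hence
$$t\le c_n\sigma^{-n}(1+D)^2\,\mathcal K_p(f)^\beta,$$
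which proves (7.1).

The functions of Proposition 6.1 satisfy (i) and the gradient bounds with a common $L$. For them $d(f^r,F)\ge cr^{1+\alpha}$, while $\mathcal K_p(f^r)^{\beta'}=o(r^{1+\alpha})$ as $r\to0$ for every $\beta'>\beta$. This proves the last assertion. ■

When the defect vanishes, no bounds on the gradient are needed and we obtain an exact characterization.

**Theorem 7.2.** *Let $f$ be continuously differentiable on the open convex set $C\subset\mathbb R^n$, $n\ge2$.*

- (a) *If (S) holds, then $f$ is quasiconvex if and only if $\mathcal K_1(f)=0$.*
- (b) *The function $f$ is pseudoconvex if and only if (i) holds and $\mathcal K_1(f)=0$.*
- (c) *It is strictly pseudoconvex if and only if (i) holds, $\mathcal K_1(f)=0$, and $f$ is constant on no nondegenerate segment.*

**Proof.** (a) Necessity is Theorem 5.2. Conversely, let $\mathcal K_1(f)=0$ and $x_0,y_0\in C$. For small $r$, Proposition 4.3 shows that the open set $E$ has measure zero, so it is empty. Hence $\delta(x_0,y_0)=0$, and $f$ is quasiconvex.

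(b) Condition (i) implies (S), so the claim follows from (a) and Proposition 2.1.

(c) A strictly pseudoconvex function is pseudoconvex and cannot be constant on a nondegenerate segment. Conversely, let $f$ be pseudoconvex and constant on no such segment. Let $x\ne y$ and $f(x)\le f(y)$. Then $f\le f(y)$ on $[x,y]$, with strict inequality at some point $z$. By (PCX) we have $\nabla f(y)^\top(z-y)<0$, and hence $\nabla f(y)^\top(x-y)<0$. Now apply (b). ■

**Corollary 7.3.** *A function $f\in C^1(C)\cap W^{2,1}_{\rm loc}(C)$ is pseudoconvex if and only if (i) holds and its quasi-Hessian, formed with the weak second derivatives, is positive semidefinite at almost every nonstationary point.*

**Proof.** Combine Theorem 7.2(b) with Proposition 3.3. ■

**Remark 7.4.** For $f\in C^2$ these results contain [11, Theorem 7.2]. This includes its strict part: an interior point of a segment on which $f$ is constant is neither a strict local minimum point nor a nonstationary point with positive definite quasi-Hessian. For semiconvex functions, the passage from an almost everywhere second order inequality to a viscosity inequality is known; see Harvey and Lawson [8]. Corollary 7.3 requires no one-sided bound on the Hessian.

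**Remark 7.5.** The dimension $n-1$ in (S) cannot be raised. The function $f(x)=-x_1^2$ has $\mathcal K_p(f)=0$ for all $p$, and its stationary points form a hyperplane, but it is not quasiconvex.

## References

[1] E. N. Barron, R. Goebel and R. R. Jensen, Quasiconvex functions and nonlinear PDEs, *Trans. Amer. Math. Soc.*, **365** (2013), 4229–4255.

[2] P. Constantin, W. E and E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, *Comm. Math. Phys.*, **165** (1994), 207–209.

[3] J.-P. Crouzeix, On second order conditions for quasiconvexity, *Math. Programming*, **18** (1980), 349–352.

[4] J.-P. Crouzeix and J. A. Ferland, Criteria for quasiconvexity and pseudoconvexity: relationships and comparisons, *Math. Programming*, **23** (1982), 193–205.

[5] A. Delalande and Q. Mérigot, Quantitative stability of optimal transport maps under variations of the target measure, *Duke Math. J.*, **172** (2023), 3321–3357.

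[6] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[7] I. Ginchev and V. I. Ivanov, Second-order characterizations of convex and pseudoconvex functions, *J. Appl. Anal.*, **9** (2003), 261–273.

[8] F. R. Harvey and H. B. Lawson, Jr., The AE theorem and addition theorems for quasi-convex functions, arXiv:1309.1770.

[9] Y. Kannai, Approximation of convex preferences, *J. Math. Econom.*, **1** (1974), 101–106.

[10] P. D. Khanh and V. T. Phat, Second-order characterizations of quasiconvexity and pseudoconvexity for differentiable functions with Lipschitzian derivatives, *Optim. Lett.*, **14** (2020), 2413–2427.

[11] S. Komlósi, On pseudoconvex functions, *Acta Sci. Math. (Szeged)*, **57** (1993), 569–586.

[12] D. T. Luc, Taylor's formula for $C^{k,1}$ functions, *SIAM J. Optim.*, **5** (1995), 659–669.

[13] O. L. Mangasarian, Pseudo-convex functions, *SIAM J. Control*, **3** (1965), 281–290.

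[14] M. T. Nadi and J. Zafarani, Characterizations of quasiconvex and pseudoconvex functions by their second-order regular subdifferentials, *J. Aust. Math. Soc.*, **109** (2020), 217–229.

[15] K. Nikodem, Approximately quasiconvex functions, *C. R. Math. Rep. Acad. Sci. Canada*, **10** (1988), 291–294.

[16] L. A. Santaló, *Integral Geometry and Geometric Probability*, Addison-Wesley, Reading, 1976.
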